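\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\cC{\mathcal{C}}
\newcommand\cM{\mathcal{M}}
\newcommand\cS{\mathcal{S}}
\newcommand\cT{\mathcal{T}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\ud{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A short proof of a monotonicity theorem]{A short proof of Milazzo's monotonicity theorem\\ for time-inhomogeneous optimal stopping}
\author{Claude}
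\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Milazzo proved that the value of a finite-horizon optimal stopping problem for a one-dimensional stochastic differential equation (SDE) is non-increasing in time when the reward is a non-decreasing function of the state, the drift is non-increasing in time and the diffusion coefficient is time-independent. We give a short proof by truncating one solution of the SDE at another. It uses no local times, It\^o or Tanaka formula, Gronwall lemma or optimal stopping theory. The original Lipschitz and Yamada--Watanabe conditions are not needed either: it suffices that the coefficients are continuous in space with linear growth, and that the SDE has a unique strong solution.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we give a simpler proof of the main theorem of Milazzo \cite[Theorem 4.1]{M} (we follow the numbering of the arXiv version). The theorem concerns the optimal stopping of a one-dimensional diffusion with drift $\mu(t,x)$ and diffusion coefficient $\sigma(x)$. It says that, if the reward $g(x)$ is non-decreasing and $t\mapsto\mu(t,x)$ is non-increasing, then the value $v(t,x)$ is non-increasing in $t$. A lower stopping boundary, when there is one, is then non-decreasing.

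Monotonicity of the boundary is a common first step towards its continuity \cite{DA} and towards smoothness of the value function \cite{DAP}. For time-homogeneous diffusions it is studied in \cite{JL}, and a Brownian bridge with exponential reward is treated in \cite{DAM}. The general argument of \cite{M} has two parts. First, solutions started at different times are shown to be ordered: the local time of their difference vanishes at zero, and Tanaka's formula and Gronwall's lemma then apply. Second, the order is passed to $v$ by means of an optimal stopping time and the martingale properties of the value process. The substance is in the first part, which follows the method of Le Gall \cite{LG}. The other standard route to such comparison theorems uses the test functions of Yamada and Watanabe \cite{YW}; see \cite{IW77} and \cite[Proposition 5.2.18]{KS}. Both routes estimate the difference of two solutions through the modulus of continuity of $\sigma$.

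We obtain the order without an estimate (Lemma \ref{lem:comp}). Let $Y$ be the solution that should be the larger one. We write the equation for the smaller one, $Z$, with its coefficients evaluated at $Z\wedge Y$. While $Z>Y$, the two processes receive the same noise and $Z$ has the smaller drift, so $Z$ can never get above $Y$. The truncation is therefore inactive, and $Z$ is the solution that we wanted to compare with $Y$. The theorem follows by using the same stopping time in both problems (Theorem \ref{thm:main}). The proof rests on Skorokhod's existence theorem, which asks for coefficients that are continuous in space with linear growth, and on the unique strong solvability of the SDE, which is part of the formulation of the problem in \cite{M}.

Truncation is an old device, and we claim no novelty for it. It comes from the method of upper and lower solutions for ordinary differential equations, and it is familiar from the use of $\sqrt{x^+}$ in constructing square-root diffusions. Upper and lower solutions of SDEs appear in \cite{HK} and \cite{HM}, and comparison is related to viability in \cite{Mil}. Couplings are used to compare values of stopping problems in \cite{AJO}, among other places. Our contribution is to observe that truncation reduces the theorem of \cite{M} to the well-posedness which that theorem already presupposes.

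The paper is arranged as follows. Section \ref{sec:setting} describes the problem. The proof of the main theorem consists of Lemma \ref{lem:comp} in Section \ref{sec:comp} and one display in Section \ref{sec:main}; nothing after that is needed for it. In Section \ref{sec:main} we also prove the variant \cite[Theorem 4.2]{M}, provided that the drift is continuous in time and $v$ is a classical solution in the continuation region. Section \ref{sec:ext} treats smooth time-dependent rewards, and Section \ref{sec:ex} gives two examples. Appendix \ref{app} contains a localised comparison for the variant, proved directly under the Lipschitz and Yamada--Watanabe conditions.

\section{The problem and background results}\label{sec:setting}

Fix $T\in(0,\infty)$ and a Brownian motion $W$ on a filtered probability space satisfying the usual conditions. For Borel functions $\mu:[0,T]\times\bR\to\bR$ and $\sigma:\bR\to\bR$, and for $(t,x)\in[0,T]\times\bR$, consider
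\begin{equation}\label{eq:X}
X_s=x+\int_0^s\mu(t+r,X_r)\,\ud r+\int_0^s\sigma(X_r)\,\ud W_r,\qquad s\in[0,T-t].
\end{equation}
The index $s$ is the time elapsed since $t$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(a)]
\item The functions $\sigma$ and $\mu(t,\cdot)$, $t\in[0,T]$, are continuous, and $|\mu(t,x)|+|\sigma(x)|\le C(1+|x|)$ for some constant $C$.
\item For every $(t,x)$, equation \eqref{eq:X} has a unique strong solution. That is, there is a measurable map $\Phi^{t,x}$ on path space such that, for any Brownian motion $B$ on any filtered probability space, $\Phi^{t,x}(B)$ is the a.s.\ unique solution of \eqref{eq:X} with $B$ in place of $W$.
\end{enumerate}
\end{assumption}

Part (b) is the usual notion, equivalent to weak existence together with pathwise uniqueness \cite{YW}. We put $X^{t,x}:=\Phi^{t,x}(W)$. The state space $\cS\subseteq\bR$ is an interval which $X^{t,x}$ a.s.\ never leaves when $x\in\cS$; the reader may take $\cS=\bR$.

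Let $g:\bR\to\bR$ be a Borel function such that
\begin{equation}\label{eq:int}
\bE\Big[\sup_{s\le T-t}|g(X^{t,x}_s)|\Big]<\infty,\qquad (t,x)\in[0,T]\times\cS.
\end{equation}
Writing $\cT_t$ for the set of stopping times with values in $[0,T-t]$, we define the value function and the continuation region by
\[
v(t,x):=\sup_{\tau\in\cT_t}\bE\big[g(X^{t,x}_\tau)\big],\qquad
\cC:=\{(t,x)\in[0,T]\times\cS: v(t,x)>g(x)\}.
\]

\begin{remark}\label{rem:scope}
Assumption \ref{ass} holds in the setting of \cite[Theorem 4.1]{M}. There the process is by definition the unique strong solution of \eqref{eq:X}, which is (b), and the coefficients satisfy
\begin{equation}\label{eq:L}
\mu(t,\cdot)\text{ is Lipschitz for each }t,\qquad (\sigma(x)-\sigma(y))^2\le h(|x-y|),
\end{equation}
where $h:[0,\infty)\to[0,\infty)$ is increasing and $\int_0^\eps\ud z/h(z)=\infty$ for all $\eps>0$. This forces $h(0+)=0$, so $\sigma$ is uniformly continuous and has linear growth. The theorem is stated for all real starting points, so that $\cS=\bR$. Its hypothesis on the drift then gives $\mu(T,x)\le\mu(t,x)\le\mu(0,x)$, and (a) follows.

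If the hypothesis on the drift is imposed only on a proper interval $\cS$, then the conclusion concerns $x\in\cS$. Making $\mu(t,\cdot)$ constant beyond the endpoints of $\cS$ preserves \eqref{eq:L} and the equation on $\cS$, and brings us back to the previous case.
\end{remark}

We recall two textbook facts. The first is Skorokhod's existence theorem; see \cite[Theorem 0.1]{HS} for this form and an elementary proof.

\begin{proposition}\label{prop:sk}
Let $\alpha,\beta:[0,T]\times\bR^d\to\bR^d$ be Borel, continuous in the space variable, and of linear growth uniformly in time. For every initial point, the equation $\ud\xi_s=\beta(s,\xi_s)\,\ud s+\alpha(s,\xi_s)\,\ud B_s$ has a solution on $[0,T]$, on some filtered probability space carrying a one-dimensional Brownian motion $B$.
\end{proposition}

The second is \cite[Chapter IV, Proposition 1.13]{RY}.

\begin{proposition}\label{prop:flat}
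Almost surely, a continuous local martingale is constant on every interval on which its quadratic variation is constant.
\end{proposition}

\section{A comparison principle by truncation}\label{sec:comp}

We now show that a solution started later and lower stays lower.

\begin{lemma}\label{lem:comp}
Let Assumption \ref{ass} hold, and let $\mu(\cdot,z)$ be non-increasing for every $z\in\cS$. If $0\le u\le t\le T$ and $x\le y$ are points of $\cS$, then
\[
\bP\big(X^{t,x}_s\le X^{u,y}_s\ \text{ for all } s\in[0,T-t]\big)=1.
\]
\end{lemma}

\begin{proof}
Put $\mu(r,\cdot):=\mu(T,\cdot)$ for $r>T$. By Proposition \ref{prop:sk}, the system
\begin{align*}
\ud Y_s&=\mu(u+s,Y_s)\,\ud s+\sigma(Y_s)\,\ud B_s, & Y_0&=y,\\
\ud Z_s&=\mu(t+s,Z_s\wedge Y_s)\,\ud s+\sigma(Z_s\wedge Y_s)\,\ud B_s, & Z_0&=x,
\end{align*}
has a solution on some probability space. The first equation gives $Y=\Phi^{u,y}(B)$ on $[0,T-u]$, so $Y$ stays in $\cS$ on that interval.

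Outside a null set we argue path by path. Suppose that $Z_s>Y_s$ for some $s\le T-t$, and let $s_0$ be the last time before $s$ at which $Z\le Y$. On $(s_0,s]$ we have $Z\wedge Y=Y$. Hence the martingale part of $Z-Y$ has zero integrand there, and it is constant on $[s_0,s]$ by Proposition \ref{prop:flat}. This leaves
\[
0<Z_s-Y_s=Z_{s_0}-Y_{s_0}+\int_{s_0}^s\big(\mu(t+r,Y_r)-\mu(u+r,Y_r)\big)\,\ud r\le0,
\]
a contradiction.

Thus $Z\le Y$ on $[0,T-t]$. The second equation is then \eqref{eq:X}, so $Z=\Phi^{t,x}(B)$ on that interval. We have shown that $\Phi^{t,x}(B)\le\Phi^{u,y}(B)$ on $[0,T-t]$ a.s., and $W$ has the same law as $B$.
\end{proof}

\begin{remark}
Weak existence and pathwise uniqueness are the facts from which $X^{t,x}$ is constructed, so they are needed before $v$ can be defined. Under the Yamada--Watanabe condition, uniqueness is itself proved by an estimate. Lemma \ref{lem:comp} shows that this estimate need not be redone for two different drifts, and that it does not matter how uniqueness was obtained. An argument that does not use uniqueness at all is given in Appendix \ref{app}.
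\end{remark}

\section{Main results}\label{sec:main}

Taking $x=y$ in the next theorem gives \cite[Theorem 4.1]{M}, by Remark \ref{rem:scope}. The continuity of $v$ and the upper semi-continuity of $g$ assumed there are not required.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} and \eqref{eq:int}, suppose that
\begin{enumerate}[(i)]
\item $g$ is non-decreasing;
\item $\mu(\cdot,z)$ is non-increasing for every $z\in\cS$.
\end{enumerate}
Then $v(t,x)\le v(u,y)$ whenever $0\le u\le t\le T$ and $x\le y$ are points of $\cS$.
\end{theorem}

\begin{proof}
Every $\tau\in\cT_t$ belongs to $\cT_u$, so Lemma \ref{lem:comp} and (i) give
\[
\bE\big[g(X^{t,x}_\tau)\big]\le\bE\big[g(X^{u,y}_\tau)\big]\le v(u,y).
\]
Take the supremum over $\tau\in\cT_t$.
\end{proof}

We turn to the variant \cite[Theorem 4.2]{M}, in which the drift need only be monotone on
\[
\cM:=\{(t,x)\in[0,T)\times\cS:\mu(t,x)<0\}.
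\]
Our statement is narrower than the printed one in two respects. We assume that $\mu$ is continuous in time, and we take as a hypothesis the equation for $v$ asserted in \cite[Proposition 2.4]{M}. Section \ref{sec:counter} shows that these two conditions cannot both be dropped. The proof adapts the argument for the Brownian bridge in \cite[Theorem 4.1]{DAM}, and avoids the differentiation under the expectation in \cite{M}.

\begin{theorem}\label{thm:var}
Let Assumption \ref{ass}(b), \eqref{eq:int} and \eqref{eq:L} hold. Let $\mu(\cdot,x)$ be continuous on $[0,T)$ for every $x\in\cS$, and let $\cM$ be relatively open. Let $v$ be continuous and belong to $C^{1,2}(\cC)$, with $\partial_tv+\mu\,\partial_xv+\frac12\sigma^2\partial_{xx}v=0$ in $\cC$. Suppose that
\begin{enumerate}[(i)]
\item $g$ is non-decreasing and upper semi-continuous;
\item $\mu(t,x)\le\mu(r,x)$ whenever $(t,x)\in\cM$ and $0<r<t$;
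\item $\sigma^2\partial_{xx}v+2\mu\,\partial_xv\ge0$ on $\cC\setminus\cM$.
\end{enumerate}
Then $v(\cdot,x)$ is non-increasing for every $x\in\cS$.
\end{theorem}

\begin{proof}
By continuity, (ii) also holds for $r=0$. Once $\mu(\cdot,x)$ is negative it stays negative, because by (ii) it cannot increase up to a first subsequent zero. It follows that $m:=\mu\wedge0$ is non-increasing in time on $[0,T)\times\cS$.

We also note that $v(t,\cdot)$ is non-decreasing. Indeed, for $x\le y$, the process that follows $X^{t,x}$ until it meets $X^{t,y}$, and follows $X^{t,y}$ afterwards, solves \eqref{eq:X}. Uniqueness gives $X^{t,x}\le X^{t,y}$, and (i) applies.

\emph{Step 1.} We show that $v(t,x)\le v(u,x)$ if $u<t$ and $(t,x)\notin\cC\cap\cM$. If $(t,x)\notin\cC$, then $v(t,x)=g(x)\le v(u,x)$. Otherwise $t<T$ and $\mu(t,x)\ge0$, so $\mu(\cdot,x)\ge0$ on $[0,t]$. By (iii) and the equation for $v$, the continuous function $v(\cdot,x)-g(x)\ge0$ has a non-positive derivative at each point of $(0,t)$ where it is positive. It is therefore non-increasing on $[0,t]$.

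\emph{Step 2.} Let $u<t$ and $x\in\cS$ be arbitrary, and write $X=X^{t,x}$, $Y=X^{u,x}$. Let $\rho\le T-t$ be the first time $s$ at which $(t+s,X_s)$ is outside the relatively open set $\cC\cap\cM$. Lemma \ref{lem:local} gives $X_\rho\le Y_\rho$. Since $v$ is continuous, $g$ is upper semi-continuous and \eqref{eq:int} holds, the value process is a supermartingale, and a martingale up to its exit from $\cC$ \cite[Theorem 2.4 and Corollary 2.9]{PS}. Using this, Step 1 and the monotonicity of $v$ in space, we obtain
\[
v(t,x)=\bE[v(t+\rho,X_\rho)]\le\bE[v(u+\rho,X_\rho)]\le\bE[v(u+\rho,Y_\rho)]\le v(u,x).\qedhere
\]
\end{proof}

Put $b(t):=\inf\{x:(t,x)\in\cC\}$, with $\inf\emptyset=+\infty$. When $\cC$ is the region above a lower stopping boundary, $b$ is that boundary.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main} or of Theorem \ref{thm:var}, $b$ is non-decreasing on $[0,T)$.
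\end{corollary}

\begin{proof}
If $u\le t$ and $(t,x)\in\cC$, then $v(u,x)\ge v(t,x)>g(x)$, so $b(u)\le x$.
\end{proof}

\section{Extension to time-dependent rewards}\label{sec:ext}

Lemma \ref{lem:comp} also yields \cite[Theorem 5.4]{M}. In this section $g\in C^{1,2}([0,T]\times\bR)$, and $f$ is a Borel running reward. The gain from waiting for a time $s$ is
\[
G^{t,x}_s:=\int_0^sf(t+r,X^{t,x}_r)\,\ud r+g(t+s,X^{t,x}_s)-g(t,x).
\]
We assume that it is well defined and that $\bE[\sup_{s\le T-t}|G^{t,x}_s|]<\infty$ for all $(t,x)\in[0,T]\times\cS$. The value in excess of $g$ is $w(t,x):=\sup_{\tau\in\cT_t}\bE[G^{t,x}_\tau]$. We set $\cC:=\{w>0\}$ and define $b$ as before.

\begin{theorem}
Under Assumption \ref{ass}, suppose that on $[0,T]\times\cS$
\begin{enumerate}[(i)]
\item $H:=f+\partial_tg+\mu\,\partial_xg+\frac12\sigma^2\partial_{xx}g$ is non-increasing in time and non-decreasing in space;
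\item $\mu$ is non-increasing in time.
\end{enumerate}
Then $w(t,x)\le w(u,y)$ whenever $0\le u\le t\le T$ and $x\le y$ are points of $\cS$. In particular, $b$ is non-decreasing, and $(t,x)\in\cC$ for every $x\in\cS$ with $x>b(t)$.
\end{theorem}

\begin{proof}
By It\^o's formula, Lemma \ref{lem:comp} and (i), there is a continuous local martingale $N$ with $N_0=0$ such that, for $s\le T-t$,
\[
G^{t,x}_s-G^{u,y}_s=\int_0^s\big(H(t+r,X^{t,x}_r)-H(u+r,X^{u,y}_r)\big)\,\ud r+N_s\le N_s.
\]
Thus $N$ is bounded below by an integrable random variable, so it is a supermartingale. Hence $\bE[G^{t,x}_\tau]\le\bE[G^{u,y}_\tau]\le w(u,y)$ for every $\tau\in\cT_t$. The claims about $b$ follow because $(t,x)\in\cC$ implies $(u,y)\in\cC$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Rough coefficients in Theorem \ref{thm:main}}
Let $\gamma:[0,T]\to\bR$ be non-increasing, and take
\[
\mu(t,x)=\gamma(t)\,(|x|\wedge1)^{1/2},\qquad \sigma(x)=1+(x^+\wedge1)^{1/4}.
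\]
Diffusion coefficients of this kind are studied in \cite{La}. Both conditions in \eqref{eq:L} fail. However, $\mu$ and $\sigma$ are bounded, $\sigma\ge1$, and $(\sigma(x)-\sigma(y))^2\le|F(x)-F(y)|$ for the bounded non-decreasing function $F(x)=(x^+\wedge1)^{1/2}$. These conditions imply pathwise uniqueness \cite[Chapter IX, Theorem 3.5]{RY}, and weak existence follows from Proposition \ref{prop:sk}. Hence Theorem \ref{thm:main} applies to every non-decreasing reward satisfying \eqref{eq:int}.

\subsection{Regularity in time in Theorem \ref{thm:var}}\label{sec:counter}
Take $T=1$, $\sigma=1$ and $g(x)=x$. Let $\mu=-1$ for $t<\frac12$ and $\mu=1$ for $t\ge\frac12$. By optional sampling,
\[
v(t,x)=x+\max_{0\le s\le1-t}\int_t^{t+s}\mu(r)\,\ud r=x+\min\{t,1-t\}.
\]
Here $v$ is continuous, $\cM=[0,\frac12)\times\bR$ is relatively open, and \eqref{eq:int}, \eqref{eq:L} and (i)--(iii) of Theorem \ref{thm:var} hold. Yet $v(\cdot,x)$ is strictly increasing on $[0,\frac12]$. At $t=\frac12$ the drift jumps and $v$ is not differentiable. Some regularity in time must therefore be understood in \cite[Proposition 2.4 and Theorem 4.2]{M}. Theorem \ref{thm:main} needs none.

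\appendix

\section{A localised comparison}\label{app}

The following lemma was used only in Theorem \ref{thm:var}. Its proof is the test-function method of \cite{YW}, with an explicit test function and an integrating factor in place of Gronwall's lemma.

\begin{lemma}\label{lem:local}
Let $\sigma$ be as in \eqref{eq:L}. Let $m:[0,T)\times\cS\to\bR$ be non-increasing in time and Lipschitz in space at each fixed time, with $m\le\mu$. For $0\le u<t<T$, let $X$ and $Y$ be $\cS$-valued solutions of \eqref{eq:X} started from $(t,x)$ and $(u,x)$, respectively. If $\rho\in\cT_t$ and $\mu(t+s,X_s)=m(t+s,X_s)$ for $s<\rho$, then $X\le Y$ on $[0,\rho]$ a.s. For $t=T$ the same conclusion is trivial.
\end{lemma}

\begin{proof}
Let $K$ be the largest Lipschitz constant of the finitely many functions $m(r,\cdot)$, where $r\in[0,T)$ is a multiple of $t-u$. For $s<\rho$, the interval $[u+s,t+s]$ contains such an $r$. Hence, when $X_s>Y_s$,
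\[
\mu(t+s,X_s)-\mu(u+s,Y_s)\le m(r,X_s)-m(r,Y_s)\le K(X_s-Y_s).
\]
Let $D$ be the process $\e^{K(T-s)}(X_s-Y_s)$ stopped at $\rho$. Then $D_0=0$ and $\ud D=\beta\,\ud s+\alpha\,\ud W$, where $\beta\le0$ and $\alpha^2\le\e^{2KT}h(D)$ on $\{D>0\}$.

For $\eps>0$, let $\varphi_\eps\in C^2(\bR)$ vanish on $(-\infty,0]$ and satisfy
\[
\varphi_\eps''(z)=\frac{z}{\eps+\int_z^{2z}h(a)\,\ud a},\qquad z>0.
\]
Then $\varphi_\eps\ge0$, $\varphi_\eps'\ge0$, and $h\varphi_\eps''\le1$ on $(0,\infty)$. It\^o's formula gives $0\le\varphi_\eps(D_s)\le\frac12T\e^{2KT}+N_s$ for a local martingale $N$ with $N_0=0$. Being bounded below, $N$ is a supermartingale, so $\bE[\varphi_\eps(D_s)]\le\frac12T\e^{2KT}$.

As $\eps\downarrow0$, $\varphi_\eps''(a)$ increases to a limit which is at least $1/h(2a)$. Hence $\varphi_\eps(z)=\int_0^z(z-a)\varphi_\eps''(a)\,\ud a\uparrow\infty$ for every $z>0$. Monotone convergence gives $D_s\le0$ a.s.\ for each $s$, and the paths of $D$ are continuous.
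\end{proof}

\begin{remark}
With $m=\mu$ and $\rho=T-t$, this lemma can replace Lemma \ref{lem:comp} in the proof of Theorem \ref{thm:main} when $x=y$. This is a second proof of \cite[Theorem 4.1]{M}, under \eqref{eq:L} and for any state space $\cS$. It appeals to no existence or uniqueness theorem, and it needs no bound on the Lipschitz constant of $\mu(t,\cdot)$ as a function of $t$.
\end{remark}

\end{document}
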